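# Pointwise modifications on all scales: a state constrained elliptic model problem in polylogarithmic parallel time

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider distributed optimal control of $-\Delta y+y=u$ on a cube of dimension at most three, with Neumann conditions, a Hölder continuous bound on the state and no control constraints. We prove that a feasible $\varepsilon$-optimal control can be computed in $O(\log^3(1/\varepsilon))$ parallel arithmetic steps. The total work is polynomial in $1/\varepsilon$, of large degree. Nothing is assumed about the active set. The method alternates local averages with pointwise minimizations over Taylor polynomials. One sweep through the dyadic scales reduces the discrete optimality gap by a factor that depends only on the dimension, and this gives a linearly convergent barrier method in function space. On uniform periodic grids the analysis covers every convex pointwise term and every quadratic energy equivalent to a Sobolev norm of positive integer order. Examples are plate obstacle problems, state constrained heat equations, and Newton systems with arbitrary nonnegative potentials.

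**Keywords** Optimal control · State constraints · Interior point methods in function space · Parallel complexity

**Mathematics Subject Classification** 90C51 · 49M05 · 65N55 · 68W10

## 1 Introduction

An elliptic control problem with a pointwise bound on the state is an obstacle problem of fourth order, and it has no maximum principle. This makes it hard to bound the number of consecutive steps that an algorithm needs. Schiela [17] proved that Newton path-following converges in function space, but obtained no rate. He traced the difficulty to the lack of estimates in scaled maximum norms [17, Remark 7]. Complexity estimates for other interior point methods in function space are given in [1,10]. After discretization with $N$ unknowns, the general theory [13] requires about $\sqrt N$ Newton steps per digit, and acceleration as in [5] leads to powers of $1/\varepsilon$. Iteration counts of active set methods can also grow with the mesh [15].

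Multilevel methods are well developed for obstacle problems of second order [2,9,19]. For fourth order problems, one- and two-level Schwarz methods are analyzed in [16], where the subproblems are again variational inequalities. These results leave open whether the problem is inherently sequential. A change of the active set in one place can cause a change in another, and such chains might have to be followed link by link. General linear programming is P-complete [6], and the parallel algorithm of [11] for positive linear programs needs time polynomial in $1/\varepsilon$.

We show that no such obstruction exists for distributed control on a cube. A feasible $\varepsilon$-optimal control can be computed in parallel time $O(\log^3(1/\varepsilon))$ with polynomial work (Theorem 5). For the grid problems of Sect. 2.1 each digit takes parallel time $O(\log^2N)$ (Theorem 4). We know of no earlier polylogarithmic bound for the fourth order problem without assumptions on the active set.

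Our starting point is the pointwise modification in [17, Sect. 5], which solves a scalar nonlinear equation at each point. We repeat such an operation on every dyadic scale, with the scalar replaced by a Taylor polynomial. The result is a Bellman recursion, and this recursion does obey a maximum principle. The central estimate (Theorem 1) says that it solves the original problem up to a constant factor in the energy, whatever the convex pointwise term is. Linear convergence follows, at a rate independent of the mesh, the barrier and the control cost (Theorem 2).

Several ingredients are known. Lemmas 1 and 2 are versions of the norm equivalences behind multilevel preconditioning [3,14]. Convex sets of Taylor polynomials are propagated between scales in the work of Fefferman and Klartag [7]. Bounds obtained from convexity and hierarchical models appear in the Migdal–Kadanoff recursion [8] and in tree-reweighted message passing [20]. The passage from Theorem 1 to Theorem 2 is the usual argument for proximal gradient methods [12]. What we add is the recursion itself and its two-sided bound, whose constants do not grow with the number of scales.

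## 2 A class of problems with a pointwise nonlinearity

### 2.1 Problems on a grid

Fix positive integers $d$, $m$ and $\nu_1,\dots,\nu_d$. In elliptic problems all $\nu_c$ equal one. Let $h_j=2^{-j}$, let $h=h_n$ for some $n\ge0$, and consider the periodic grid

$$X=\prod_{c=1}^d\big(h^{\nu_c}\mathbb Z/2\mathbb Z\big),\qquad N=|X|.$$

We write $\langle s\rangle$ for the mean of a function over $X$. It has an expansion $s(x)=\sum_\omega\hat s(\omega)e^{i\omega\cdot x}$, where $\omega\in\pi\mathbb Z^d$ and $-\pi<h^{\nu_c}\omega_c\le\pi$. The discrete Sobolev norm is

$$\|s\|_m^2=\sum_\omega\rho(\omega)^{2m}|\hat s(\omega)|^2,\qquad \rho(\omega)=\max\{1,|\omega_1|^{1/\nu_1},\dots,|\omega_d|^{1/\nu_d}\}.$$

We study the problem

$$\min_{y\in\mathbb R^X}F(y):=\tfrac12\langle y\,My\rangle+\langle G(\cdot,y)\rangle. \tag{1}$$

**Assumption 1** For each $x\in X$ the function $G(x,\cdot):\mathbb R\to\mathbb R\cup\{+\infty\}$ is proper, convex and lower semicontinuous.

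**Assumption 2** The matrix $M$ is symmetric, and there are $0<c_M\le C_M$ such that

$$c_M\|s\|_m^2\le\langle s\,Ms\rangle\le C_M\|s\|_m^2 .$$

The upper bound holds for all $s$. The lower bound is required only for differences of points at which $F$ is finite.

Then (1) has a unique minimizer. We denote its value by $F_*$.

### 2.2 An elliptic control problem

Let $\Omega=(0,1)^d$ with $d\le3$, and let $A=-\Delta+1$ with Neumann conditions. Let $\alpha>0$ and $y_d\in L_2(\Omega)$. Let $\underline y$ be Hölder continuous with exponent $\beta\in(0,1]$ and constant $L$. Our model problem is

$$\min\ \tfrac12\|y-y_d\|^2+\tfrac\alpha2\|u\|^2\quad\text{s.t.}\quad Ay=u,\quad y\ge\underline y, \tag{2}$$

where $\|\cdot\|$ is the $L_2$-norm. We denote its solution by $(y_*,u_*)$ and its value by $J_*$.

Extend the data evenly to the torus $\mathbb T=(\mathbb R/2\mathbb Z)^d$, which carries the normalized measure. Put $J(y)=\frac12\|y-y_d\|^2+\frac\alpha2\|Ay\|^2$ for $y\in H^2(\mathbb T)$. The states of (2) correspond to the functions in $H^2(\mathbb T)$ that are even in each variable. Averaging over the $2^d$ reflections preserves $y\ge\underline y$ and does not increase $J$. It therefore suffices to minimize $J$ on the torus. When we speak of the control belonging to $y$, this averaging is understood.

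Take $m=2$ and all $\nu_c=1$. Let $B$ be the centered cubic tensor product B-spline. It is nonnegative, it is supported in $[-2,2]^d$, and its integer translates sum to one. For $z\in\mathbb R^X$ put

$$I_hz=\sum_{x\in h\mathbb Z^d}z(x)B\big((\cdot-x)/h\big).$$

The discrete data are

$$y_{d,h}(x)=h^{-d}\int_{\mathbb R^d}B\big((t-x)/h\big)y_d(t)\,dt,\qquad \underline y_h(x)=\underline y(x)+L'h^\beta,$$

where $L'=L(2\sqrt d)^\beta/(1-2^{-\beta})$.

Fix $q>1$. For $\mu>0$ we use the rational barrier of [17], namely $l(r;\mu)=\mu^qr^{1-q}/(q-1)$ for $r>0$ and $l(r;\mu)=\infty$ otherwise. Let $l(\cdot;0)$ be zero on $[0,\infty)$ and infinite elsewhere. Define

$$F_{h,\mu}(z)=\tfrac\alpha2\|AI_hz\|^2+\Big\langle\tfrac12z^2-y_{d,h}z+l(z-\underline y_h;\mu)\Big\rangle+\tfrac12\|y_d\|^2. \tag{3}$$

**Proposition 1** *The functional (3) satisfies Assumptions 1 and 2, and $C_M/c_M$ depends only on $d$. For $0\le\mu'\le\mu\le1$ the following hold.*

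(a) *If $F_{h,\mu}(z)<\infty$, then $I_hz\ge\underline y$, strictly if $\mu>0$, and $J(I_hz)\le F_{h,\mu}(z)$.*

(b) *There is $z'$ with $I_{h/2}z'=I_hz$ and $F_{h/2,\mu'}(z')\le F_{h,\mu}(z)$.*

(c) *With $\sigma=\min\{\beta,1/2\}$ and a constant $C_*$ independent of $h$ and $\mu$,*
$$\min F_{h,\mu}\le J_*+C_*(h^\sigma+\mu).$$

*Proof* For $k\in\mathbb Z^d$ the Fourier coefficient of $I_hz$ at $\omega+2\pi k/h$ is $\hat z(\omega)\hat B(h\omega+2\pi k)$, where $\hat B(t)=\prod_c(\sin(t_c/2)/(t_c/2))^4$. For grid frequencies $\omega$ and $k\ne0$,

$$\hat B(h\omega)\ge(2/\pi)^{4d},\qquad 0\le1-\hat B(h\omega)\le C|h\omega|^2,\qquad \hat B(h\omega+2\pi k)\le\frac{C|h\omega|^4}{\prod_c(1+|k_c|)^4}. \tag{4}$$

Hence $\|AI_hz\|$ and $\|z\|_m$ are equivalent, with constants that depend only on $d$. This gives Assumption 2, and Assumption 1 is clear. Jensen's inequality and (4) also give

$$0\le\langle z^2\rangle-\|I_hz\|^2\le Ch^2\|z\|_m^2. \tag{5}$$

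The number $\underline y_h(x)$ bounds $\underline y$ on the support of the spline at $x$, and $\langle y_{d,h}z\rangle=(y_d,I_hz)$. Together with (5) and $l\ge0$ this proves (a).

For (b), let $z'$ be given by the two-scale relation of $B$, whose mask is the tensor power of $(1,4,6,4,1)/8$. Each $z'(x')$ is a convex combination of values $z(x)$ with $|x-x'|\le\sqrt d\,h$, and the map $z\mapsto z'$ preserves means. For such pairs the choice of $L'$ gives $\underline y_{h/2}(x')\le\underline y_h(x)$. The function $l$ is convex and nonincreasing in $r$, and nondecreasing in $\mu$. By Jensen's inequality neither the barrier term nor $\langle z^2\rangle$ increases. The other terms are unchanged.

For (c), optimality shows that $(\alpha A^2+1)y_*-y_d$ is a nonnegative distribution on $\mathbb T$, hence a finite measure. Therefore

$$|\hat y_*(\omega)|\le C(1+|\omega|)^{-4}.$$

Let $z$ have the coefficients $\hat y_*(\omega)$ for $|\omega|\le1/h$ and zero otherwise. Then $\|z\|_m\le C$ and $|z-y_*|\le Ch^{4-d}$ on $X$. By (4), also $\|I_hz-y_*\|_{H^2}^2\le Ch^{4-d}\le Ch$.

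For a large enough constant $C'$, the function $\tilde z=z+C'h^\beta+\mu$ satisfies $\tilde z-\underline y_h\ge\mu$. Its barrier term is thus at most $\mu/(q-1)$. Now (c) follows from (5), because $J$ is Lipschitz continuous on bounded subsets of $H^2$. □

### 2.3 Two further examples

Let $\Delta_h$ be the standard difference Laplacian.

*Clamped plates.* Take $m=2$, all $\nu_c=1$ and $M=\Delta_h^2$. Let $G$ force $y=0$ outside an arbitrary subset of $(0,1)^d$, and let it describe loads and obstacles inside. A difference $s$ of feasible points vanishes on at least half of $X$, so $\hat s(0)^2\le\frac12\langle s^2\rangle$. Assumption 2 follows, with constants that depend only on $d$.

*The heat equation.* Let the first coordinate be time, and take $\nu=(2,1,\dots,1)$, $m=2$, $\tau=h^2$ and $A_h=1-\Delta_h$ in space. The implicit Euler scheme on $[0,1]$ has the controls

$$u_i=(y_i-y_{i-1})/\tau+A_hy_i,\qquad 1\le i\le1/\tau.$$

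Reflect the problem at $t=0$, and let $\frac12\langle y\,My\rangle$ be the average of the costs $\frac\alpha2\tau\sum_i\|u_i\|^2$ of the two halves. The term $G$ contains the tracking term, the state constraints and the initial condition. Differences of feasible points have $s_0=0$, and then

$$2\sum_i(s_i-s_{i-1},A_hs_i)\ge(s_{1/\tau},A_hs_{1/\tau})\ge0 .$$

So the cost controls both the time difference quotient and $A_hs$. Assumption 2 holds, and again $C_M/c_M$ depends only on $d$.

## 3 Pointwise modifications on all scales

In this section all unspecified constants depend only on $d$, $m$ and $\nu$.

### 3.1 The sweep

For a multi-index $\gamma$ put $|\gamma|=\sum_c\nu_c\gamma_c$. Let $\Pi$ be the space of real polynomials $P(\xi)=\sum_{|\gamma|\le m}P_\gamma\xi^\gamma$. We call its elements *jets*. It is invariant under the shifts $(T_aP)(\xi)=P(\xi+a)$, and on level $j$ it carries the norm

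$$|P|_j^2=\sum_{|\gamma|\le m}h_j^{2(|\gamma|-m)}|P_\gamma|^2 .$$

For a field $P:X\to\Pi$ we write $P(x;\xi)$ for the value of $P(x)$ at $\xi$.

Local averages are conveniently written as expectations. Let $a_0,\dots,a_n$ be independent random vectors with independent coordinates. The coordinate $c$ of $a_j$ is $h_j^{\nu_c}$ times a sum of $m+1$ independent variables, each uniform on $\{0,\dots,2^{\nu_c}-1\}$. An expectation over $a_j$ is a weighted sum over a bounded number of grid shifts. All algorithms below are deterministic.

Let $\kappa>0$, and let $g(x,\cdot)$ be proper, convex and lower semicontinuous for each $x$.

**Algorithm 1** (Sweep)

*From fine to coarse.* Put

$$V_{n+1}(x,P)=\min_{r\in\mathbb R}\Big\{g(x,r)+\tfrac\kappa2h^{-2m}(r-P(0))^2\Big\}. \tag{6}$$

For $j=n,\dots,0$ put

$$W_j(x,Q)=\mathbb E\,V_{j+1}(x+a_j,T_{a_j}Q), \tag{7}$$

$$V_j(x,P)=\min_{Q\in\Pi}\Big\{W_j(x,Q)+\tfrac\kappa2|Q-P|_j^2\Big\}. \tag{8}$$

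*From coarse to fine.* Put $P_0=0$. For $j=0,\dots,n$ let $Q_j(x)$ be the minimizer in (8) at $(x,P_j(x))$, and put

$$P_{j+1}(x)=\mathbb E\,T_{a_j}Q_j(x-a_j). \tag{9}$$

Let $s(x)$ be the minimizer in (6) at $(x,P_{n+1}(x))$. Return $s$ and $v=\langle V_0(\cdot,0)\rangle$.

By induction, $V_j(x,\cdot)$ and $W_j(x,\cdot)$ are finite and convex, so the minimizers exist and are unique. Each minimization concerns one point $x$ and at most $\dim\Pi$ variables. Different points interact only through the averages (7) and (9).

*Remark 1* The maps (6)–(8) preserve order and commute with the addition of constants. They are therefore nonexpansive in the maximum norm, for every order $m$. In this sense the passage to jets restores a maximum principle.

### 3.2 Two estimates for jets

Put $\xi_j=a_j+\dots+a_n$. The first lemma bounds a function by the increments from which it is built.

**Lemma 1** *There is $c_0>0$ with the following property. If $e:X\to\mathbb R$, $D_j:X\to\Pi$ and*

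$$s(x)=e(x)+\sum_{j=0}^n\mathbb E\,D_j(x-\xi_j;\xi_j), \tag{10}$$

*then*

$$c_0\|s\|_m^2\le h^{-2m}\langle e^2\rangle+\sum_{j=0}^n\langle|D_j|_j^2\rangle .$$

*Proof* By expansion in base $2^{\nu_c}$, the coordinate $c$ of $\xi_j$ is a sum of $m+1$ independent variables $U$, each uniform on $h^{\nu_c}\mathbb Z\cap[0,(2h_j)^{\nu_c})$. For $\omega_c\ne0$ the partial sums of $\sum_k e^{-i\omega_ch^{\nu_c}k}$ are bounded by $\pi/(h^{\nu_c}|\omega_c|)$. Summation by parts and the trivial bound give

$$|\mathbb E\,U^re^{-i\omega_cU}|\le\frac{Ch_j^{\nu_cr}}{1+h_j^{\nu_c}|\omega_c|},\qquad0\le r\le m.$$

Write $t_j=h_j\rho(\omega)$. Expanding $\xi_j^\gamma$ and using independence, we obtain

$$|\mathbb E\,\xi_j^\gamma e^{-i\omega\cdot\xi_j}|\le Ch_j^{|\gamma|}\prod_c(1+h_j^{\nu_c}|\omega_c|)^{-m-1}\le Ch_j^{|\gamma|}\min\{1,t_j^{-m-1}\}.$$

The term with index $j$ in (10) has the Fourier coefficient $\sum_\gamma\hat D_{j,\gamma}(\omega)\,\mathbb E\,\xi_j^\gamma e^{-i\omega\cdot\xi_j}$. Since $\rho\le\pi/h$, it follows that

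$$\rho(\omega)^m|\hat s(\omega)|\le Ch^{-m}|\hat e(\omega)|+C\sum_{j=0}^n\min\{t_j^m,t_j^{-1}\}\,|\hat D_j(\omega)|_j .$$

The $t_j$ form a geometric sequence, so $\sum_j\min\{t_j^{2m},t_j^{-2}\}\le C$. The Cauchy–Schwarz inequality and Parseval's identity finish the proof. □

The second lemma provides jets that change little along every single shift. For a function $s$ and fields $R_0,\dots,R_n:X\to\Pi$ put

$$\begin{aligned}\mathcal C(R,s)={}&\langle|R_0|_0^2\rangle+\sum_{j=0}^{n-1}\mathbb E\big\langle|R_{j+1}(\cdot+a_j)-T_{a_j}R_j|_{j+1}^2\big\rangle\\&+h^{-2m}\,\mathbb E\big\langle(s(\cdot+a_n)-R_n(\cdot;a_n))^2\big\rangle .\end{aligned} \tag{11}$$

**Lemma 2** *There is $C_0\ge c_0$ such that every $s\in\mathbb R^X$ admits fields $R_j$ with $\mathcal C(R,s)\le C_0\|s\|_m^2$. All coefficients of these jets are bounded by $\sqrt N\|s\|_m$.*

*Proof* Let $E_\omega(\xi)=\sum_{|\gamma|\le m}(i\omega)^\gamma\xi^\gamma/\gamma!$ and, with $t_j=h_j\rho(\omega)$ as before,

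$$R_j(x)=\sum_{\omega:\ t_j\le1}\hat s(\omega)e^{i\omega\cdot x}E_\omega .$$

The set of frequencies is symmetric, so $R_j(x)$ is real. The bound on the coefficients follows from $|\omega^\gamma|\le\rho(\omega)^{|\gamma|}$ and the Cauchy–Schwarz inequality. Moreover, $R_0$ is the constant $\hat s(0)$.

Fix a value $a$ of $a_j$, and suppose first that $t_j\le1$. The coefficient of $\xi^\gamma$ in $e^{i\omega\cdot a}E_\omega-T_aE_\omega$ is

$$\frac{(i\omega)^\gamma}{\gamma!}\sum_{|\delta|>m-|\gamma|}\frac{(i\omega)^\delta a^\delta}{\delta!}. \tag{12}$$

Since $|\omega_ca_c|\le Ct_j^{\nu_c}$, its modulus is at most $Ch_j^{-|\gamma|}t_j^{m+1}$. Thus the Fourier coefficient of $R_{j+1}(\cdot+a)-T_aR_j$ has $|\cdot|_{j+1}$-norm at most

$$Ct_j\,\rho(\omega)^m|\hat s(\omega)|.$$

For $1<t_j\le2$ this Fourier coefficient equals $\hat s(\omega)e^{i\omega\cdot a}E_\omega$ and obeys the same bound. For $t_j>2$ it vanishes. As $\sum_{j:\,t_j\le2}t_j^2\le16/3$, the sum over $j$ in (11) is at most $C\|s\|_m^2$.

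Finally, the Fourier coefficient of $s(\cdot+a)-R_n(\cdot;a)$ has modulus at most $Ct_n^{m+1}|\hat s(\omega)|$ if $t_n\le1$, by (12) with $\gamma=0$. Otherwise its modulus is $|\hat s(\omega)|$. In both cases it is at most $Ch^m\rho(\omega)^m|\hat s(\omega)|$, which bounds the last term of (11). □

### 3.3 A two-sided bound

**Theorem 1** *For every $\kappa>0$ and every proper, convex, lower semicontinuous integrand $g$, the output of Algorithm 1 satisfies*

$$\langle g(\cdot,s)\rangle+\frac{\kappa c_0}2\|s\|_m^2\ \le\ v\ \le\ \min_{s'\in\mathbb R^X}\Big\{\langle g(\cdot,s')\rangle+\frac{\kappa C_0}2\|s'\|_m^2\Big\}. \tag{13}$$

*The constants $c_0$ and $C_0$ depend only on $d$, $m$ and $\nu$.*

*Proof* Put $D_j=Q_j-P_j$ and $e=s-P_{n+1}(\cdot;0)$. Iterating (9) gives (10). By convexity of $V_{j+1}(x,\cdot)$ and translation invariance of the mean,

$$\langle V_{j+1}(\cdot,P_{j+1})\rangle\le\langle W_j(\cdot,Q_j)\rangle=\langle V_j(\cdot,P_j)\rangle-\tfrac\kappa2\langle|D_j|_j^2\rangle .$$

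Summing over $j$ and inserting (6), we find

$$\langle g(\cdot,s)\rangle+\frac\kappa2\Big(h^{-2m}\langle e^2\rangle+\sum_j\langle|D_j|_j^2\rangle\Big)\le v .$$

Lemma 1 gives the first inequality.

For the second, take any function $s'$ and any fields $R_j$. At each point $x$ use $R_j(x)$ as a competitor in (8) and $s'(x)$ as a competitor in (6). Then $v\le\langle W_0(\cdot,R_0)\rangle+\frac\kappa2\langle|R_0|_0^2\rangle$, and for $j<n$

$$\langle W_j(\cdot,R_j)\rangle\le\langle W_{j+1}(\cdot,R_{j+1})\rangle+\tfrac\kappa2\mathbb E\big\langle|R_{j+1}(\cdot+a_j)-T_{a_j}R_j|_{j+1}^2\big\rangle .$$

In the same way $\langle W_n(\cdot,R_n)\rangle$ is at most $\langle g(\cdot,s')\rangle$ plus $\kappa/2$ times the last term of (11). Adding up,

$$v\le\langle g(\cdot,s')\rangle+\tfrac\kappa2\,\mathcal C(R,s'). \tag{14}$$

Now choose $R$ by Lemma 2. □

The norm equivalences are applied once, to the whole recursion, and not on each level. For this reason no constant is raised to the power $n$.

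## 4 Linear convergence

### 4.1 Contraction on a grid

Let $F(y)<\infty$. By a *sweep for $F$ at $y$* we mean Algorithm 1 with

$$g(x,r)=G(x,y(x)+r)-G(x,y(x))+(My)(x)\,r,\qquad\kappa=C_M/c_0. \tag{15}$$

For every $s$ we then have

$$F(y+s)-F(y)=\langle g(\cdot,s)\rangle+\tfrac12\langle s\,Ms\rangle. \tag{16}$$

**Theorem 2** *Let Assumptions 1 and 2 hold, and put $\theta=c_Mc_0/(C_MC_0)$. A sweep for $F$ at any $y$ with $F(y)<\infty$ satisfies*

$$F(y+s)-F_*\le(1-\theta)\big(F(y)-F_*\big),$$

$$\theta\big(F(y)-F_*\big)\le-v\le F(y)-F_* .$$

*Proof* By (16), Assumption 2 and the first inequality of (13),

$$F_*-F(y)\le F(y+s)-F(y)\le v.$$

Let $y+s_*$ be the minimizer of $F$. Since $g(x,0)=0$, convexity and (16) give, for $0\le t\le1$,

$$\langle g(\cdot,ts_*)\rangle\le t\langle g(\cdot,s_*)\rangle\le-t\big(F(y)-F_*\big)-\tfrac t2c_M\|s_*\|_m^2. \tag{17}$$

Insert $s'=\theta s_*$ into (13). The quadratic terms cancel because $\kappa C_0\theta=c_M$. Hence $v\le-\theta(F(y)-F_*)$, and both assertions follow. □

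Thus $-v$ is also an error estimator that is reliable and efficient for every active set.

*Remark 2* For the barrier problem (3) with $\mu>0$, the new value $z_+=z(x)+s(x)$ solves the scalar equation

$$z_+-y_{d,h}+l'(z_+-\underline y_h;\mu)+Mz+\kappa h^{-4}\big(z_+-z-P_{n+1}(x;0)\big)=0 .$$

Here $Mz$ is the discrete form of $A^*p$, with the adjoint state $p=\alpha AI_hz$. This is the pointwise equation [17, (39)] with an added proximal term. The coarser levels determine the center of that term.

If $G$ is quadratic, the sweep has a closed form. This case includes the Newton systems of (3), which read $(M+w)s=r$ with $w=1+l''$. For earlier work on preconditioning such systems see [4,18].

**Corollary 1** *Let $M$ be the matrix of (3), and let $w\ge0$ be any grid function. For the system $(M+w)s=r$ one sweep takes $O(N\log N)$ operations. It reduces the squared error in the energy norm of $M+w$ by the factor $1-\theta$, where $\theta$ depends only on $d$.*

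*Proof* Apply Theorem 2 with $G(x,t)=\frac12w(x)t^2-r(x)t$. All $V_j(x,\cdot)$ and $W_j(x,\cdot)$ are quadratic functions on $\Pi$. So (6)–(9) take a bounded number of operations per point and level. Each row of $M$ has a bounded number of nonzero entries. □

### 4.2 A barrier method in function space

Theorem 2 has no radius of convergence. The barrier parameter may therefore be reduced at any speed.

**Algorithm 2**

```
choose μ_0 in [0,1] and z_0 with F_{h_0,μ_0}(z_0) finite
for k = 0, 1, ...
    s       := result of one sweep for F_{h_k,μ_k} at z_k
    z_{k+1} := refinement of z_k + s, as in Proposition 1(b)
    choose μ_{k+1} in [0, μ_k]
```

**Theorem 3** *Consider problem (2), and let $u_k$ be the control belonging to $I_{h_k}z_k$. All $u_k$ are feasible, and strictly feasible if $\mu_k>0$. The numbers $E_k=F_{h_k,\mu_k}(z_k)-J_*$ bound the error in the cost and satisfy*

$$\tfrac\alpha2\|u_k-u_*\|^2\le E_k,\qquad E_{k+1}\le(1-\theta)E_k+\theta C_*(2^{-\sigma k}+\mu_k), \tag{18}$$

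*where $\theta$ depends only on $d$. If $\mu_k\le2^{-\sigma k}$, then $E_k\le C\lambda^k$, with $\lambda<1$ depending only on $d$ and $\beta$. Accuracy $\varepsilon$ is then reached after $O(\log^2(1/\varepsilon))$ rounds of local averages and pointwise minimizations.*

*Proof* Feasibility and the bound on the cost follow from Proposition 1(a). Strong convexity in $u$ gives the first inequality in (18). By Theorem 2,

$$F_{h_k,\mu_k}(z_k+s)-J_*\le(1-\theta)E_k+\theta\big(\min F_{h_k,\mu_k}-J_*\big).$$

Parts (b) and (c) of Proposition 1 now give the second inequality. Any $\lambda$ with $\max\{1-\theta,2^{-\sigma}\}<\lambda<1$ will do. Finally, step $k$ consists of $O(k+1)$ rounds. □

## 5 Parallel complexity

Algorithm 1 handles a convex function at each point. We now replace these functions by finite tables.

We count real arithmetic operations, square roots, comparisons and selections, each with a bounded number of arguments. *Work* is the total number of operations. *Parallel time* is the length of the longest chain of dependent operations. An evaluation of $G$ and the solution of a scalar problem (6) each count as one operation. For quadratic $G$ with bounds, and in particular for (3) with $\mu=0$, both are given by explicit formulas.

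### 5.1 A sweep with finitely many jets

Let $\mathcal Q\subset\Pi$ be finite. Define $\tilde V_j$, $\tilde W_j$ and $\tilde v$ by (6)–(8), with the minimum in (8) restricted to $\mathcal Q$. Ties are broken by a fixed order.

These functions are no longer convex, so we do not average jets as in (9). Consider instead the following Markov chain. Let $x_0$ be uniform on $X$ and independent of the shifts, and let $P_0=0$. For $j=0,\dots,n$ let $Q_j$ attain $\tilde V_j(x_j,P_j)$, and put

$$x_{j+1}=x_j+a_j,\qquad P_{j+1}=T_{a_j}Q_j .$$

Let $S$ be the minimizer in (6) at $(x_{n+1},P_{n+1})$. The output of the *finite sweep* is

$$\tilde s(x)=\mathbb E[S\mid x_{n+1}=x].$$

**Lemma 3** *The first inequality of (13) holds for $\tilde s$ and $\tilde v$. Inequality (14) holds for $\tilde v$ whenever the $R_j$ take values in $\mathcal Q$. The function $\tilde s$ can be computed deterministically with work $O((n+1)N|\mathcal Q|^2)$ in parallel time $O((n+1)\log(2|\mathcal Q|))$.*

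*Proof* By construction,

$$\tilde v=\mathbb E\Big[g(x_{n+1},S)+\tfrac\kappa2h^{-2m}(S-P_{n+1}(0))^2+\tfrac\kappa2\sum_j|Q_j-P_j|_j^2\Big]. \tag{19}$$

Define

$$D_j(x)=\mathbb E[Q_j-P_j\mid x_j=x],\qquad e(x)=\mathbb E[S-P_{n+1}(0)\mid x_{n+1}=x].$$

We have $P_{n+1}(0)=\sum_j(Q_j-P_j)(\xi_j)$ and $x_{n+1}=x_j+\xi_j$. Every $x_j$ is uniform, and $\xi_j$ is independent of $(x_j,Q_j-P_j)$. Hence

$$\mathbb E\big[(Q_j-P_j)(\xi_j)\mid x_{n+1}=x\big]=\mathbb E\,D_j(x-\xi_j;\xi_j),$$

so that $\tilde s$ has the form (10). Apply Jensen's inequality to each term of (19), and then Lemma 1. This proves the first assertion. The proof of (14) only inserts competitors, so it remains valid.

For the computation we store $\tilde W_j$ on $X\times\mathcal Q$. For $j<n$, each entry is a sum of a bounded number of minima over $\mathcal Q$, and we record the minimizers. For $j=n$ it needs a bounded number of scalar problems (6).

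We then compute the probabilities $\pi_j(x,Q)=\mathbb P[Q_j=Q\mid x_j=x]$. The first, $\pi_0(x,\cdot)$, is a point mass, and

$$\pi_{j+1}(x,Q')=\mathbb E\sum_{Q\in\mathcal Q}\pi_j(x-a_j,Q)\,\mathbf 1\big[Q'\text{ is selected at }(x,T_{a_j}Q)\big].$$

Finally, $\tilde s(x)$ is the corresponding sum of the minimizers in (6), weighted by $\pi_n$. On each level all entries can be computed simultaneously. Each sum or minimum has $O(|\mathcal Q|)$ terms and is evaluated along a binary tree. □

### 5.2 Complexity on a grid

**Theorem 4** *Let Assumptions 1 and 2 hold. Let a point $y$ and a number $\Delta>0$ with $F(y)-F_*\le\Delta$ be given. For every $0<\delta<1$, a point $y'$ with $F(y')-F_*\le\delta\Delta$ can be computed in parallel time*

$$O\big(\log^2N\,\log(2/\delta)\big)$$

*with work $O(N^b\log(2/\delta))$. The exponent $b$ depends only on $d$, $m$ and $\nu$. The implied constants depend only on these numbers and on $C_M/c_M$.*

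*Proof* It suffices to obtain a point with gap at most $(1-\theta/4)\Delta$, because the step can then be repeated with this new bound.

Take $g$ and $\kappa$ from (15), and let $y+s_*$ be the minimizer of $F$. Strong convexity gives $\|s_*\|_m^2\le2\Delta/c_M$. Put $s'=\frac\theta2s_*$, and let $R_j$ be the fields of Lemma 2 for $s'$. Their coefficients are bounded by

$$r=\sqrt{2N\Delta/c_M}.$$

For $\eta>0$ let $\mathcal Q$ consist of the jets with all coefficients in $\eta\mathbb Z\cap[-r,r]$. Rounding coefficients towards zero gives fields $\tilde R_j$ with values in $\mathcal Q$. The shifts are bounded, so each of the $n+2$ terms of (11), before squaring, changes by at most $Ch^{-m}\eta$. Thus

$$\mathcal C(\tilde R,s')\le2C_0\|s'\|_m^2+C_1(n+2)h^{-2m}\eta^2,$$

with $C_1=C_1(d,m,\nu)$. Choose

$$\eta^2=\frac{\theta\Delta h^{2m}}{2\kappa C_1(n+2)} .$$

We use (14), then (17) with $t=\theta/2$, and the identity $\kappa C_0\theta=c_M$. This gives

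$$\tilde v\le-\tfrac\theta2\big(F(y)-F_*\big)+\tfrac\theta4\Delta .$$

By Lemma 3 and (16), $F(y+\tilde s)-F(y)\le\tilde v$. Therefore

$$F(y+\tilde s)-F_*\le\big(1-\tfrac\theta2\big)\Delta+\tfrac\theta4\Delta=\big(1-\tfrac\theta4\big)\Delta .$$

The set $\mathcal Q$ is defined without knowledge of $s_*$. Its size does not depend on $\Delta$, since

$$\Big(\frac r\eta\Big)^2=\frac{4C_1N(n+2)h^{-2m}}{C_0\theta^2},\qquad|\mathcal Q|\le\Big(1+\frac{2r}\eta\Big)^{\dim\Pi}. \tag{20}$$

Because $N\ge2/h$, the number $|\mathcal Q|$ is polynomial in $N$, and $n+1\le\log_2N$. The product $My$ takes parallel time $O(\log N)$ and work $O(N^2)$. Lemma 3 now gives the asserted bounds. □

Theorem 4 applies to both examples of Sect. 2.3. For the heat equation the parallel time is thus polylogarithmic in the number of time steps as well.

### 5.3 Complexity in function space

**Theorem 5** *Consider problem (2) on $(0,1)^d$, $d\le3$, with $\alpha>0$, $y_d\in L_2(\Omega)$ and Hölder continuous $\underline y$. Assume that the values $\underline y(x)$ and the local means $y_{d,h}(x)$ are available as input. For every $0<\varepsilon\le1/2$ one can compute the spline representation of a control $u$ whose exact state satisfies $y\ge\underline y$ on $\overline\Omega$, and whose cost is at most $J_*+\varepsilon$. The computation takes parallel time*

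$$O\big(\log^3(1/\varepsilon)\big)$$

*and work polynomial in $1/\varepsilon$. The degree of the polynomial depends only on $d$ and $\beta$, while the implied constants depend on the data.*

*Proof* Take the largest dyadic $h\le1$ with $C_*h^\sigma\le\varepsilon/2$. Then $N=O(\varepsilon^{-d/\sigma})$. Start from the constant $z=\max_X\underline y_h$. By Proposition 1(a), $F_{h,0}\ge0$. So $\Delta=1+F_{h,0}(z)$ bounds the gap, and $\Delta$ is bounded independently of $h$.

Apply Theorem 4 with $\delta=\varepsilon/(2\Delta)$. By Proposition 1(a) and (c), the result $z'$ satisfies $I_hz'\ge\underline y$ and $J(I_hz')\le J_*+\varepsilon$. Average $I_hz'$ over the reflections, and let $u$ be its image under $A$. □

## 6 Conclusion

Pointwise minimization, applied to Taylor polynomials on all scales, solves the problems (1) up to a constant factor in the energy. For the model problem (2) this gives a linearly convergent barrier method in function space and a polylogarithmic bound on the parallel time. Neither result needs strict complementarity or regularity of the active set.

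The results have three limits. First, the work in Theorems 4 and 5 is far from practical: for $d=m=2$ and equal weights, (20) allows tables of about $N^9$ entries. We obtain nearly linear work only in the quadratic case of Corollary 1. Second, our iteration is not Newton's method, and we prove no rate for the algorithms of [17]. Third, the proof uses that the nonquadratic term depends on point values of the state, so it does not cover control constraints or boundary control. We do not know whether polylogarithmic parallel time and nearly linear work can be achieved together.
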